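# Signature Reconstruction at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glückstad, Muça Cirone and Teichmann reconstruct $N+1$ levels of the signature of a path from exact solutions of a random controlled differential equation of hidden dimension $N$. We ask how far one can go when the terminal values carry an error $\varepsilon$. We consider bounded analytic vector fields and paths of bounded length in $\mathbb R^d$, $d\ge2$, observed over a cube of initial values and an interval of scalings. If the Lie brackets of the vector fields satisfy no homogeneous relation up to order $m$, then $m$ levels are determined up to $O(\varepsilon^\alpha)$ for every $\alpha<1$. Otherwise no method has worst-case error below a fixed negative power of $\log(1/\varepsilon)$. This second case occurs by order $O(N^2\log N)$ for all vector fields, and by order $16dN$ for nested exponentials. One explicit equation of dimension $d+6$ attains a logarithmic rate at all levels. Finally, for fixed $d$, the largest number of levels that can be recovered with a loss of polynomially many bits is of order $N\log N$.

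## 1 Introduction

A controlled differential equation (CDE)
$$
Y_t=y+r\sum_{i=1}^d\int_0^tV_i(Y_s)\,dX^i_s,\qquad t\in[0,1],\tag{1.1}
$$
turns a path $X$ in $\mathbb R^d$ into features $Y_1\in\mathbb R^N$, indexed by the initial value $y$ and a scaling $r$. For random neural vector fields these features are called randomized signatures [CGGOT].

The conjecture of [AGTZ], as formulated in [GMT], is that the randomized signature determines the whole signature of $X$. In [GMT], levels up to $m$ are recovered from the Taylor coefficients in $r$ whenever the iterated vector fields of each order up to $m$ are linearly independent. Independence is obtained there for nested exponentials and $m\le N+1$. The authors note that it must eventually fail, because vector fields satisfy polynomial identities (see [Raz], [Dzh], and [DPWZ] for $N=1$). They ask whether the log-signature, or a method avoiding Taylor expansions, can get around this.

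An identity does not by itself prevent reconstruction, since higher Taylor coefficients may still determine the missing part of the signature. We show that recovering this part is always exponentially ill-conditioned. Our results concern bounded analytic vector fields, paths of length at most one, and observations of $Y_1$ with error $\varepsilon$ for $(r,y)\in[-1,1]^{N+1}$.

In Section 3 we construct paths that the equation can hardly see. The main tool, Theorem 3.3, is an approximate Chow theorem whose constants are polynomial in the step and the dimension of the nilpotent group. Its repeated correction of errors follows the pattern of the Solovay–Kitaev theorem [DN] and of Newton schemes with a shrinking radius of analyticity.

In Section 4.1 we prove a dichotomy. The first $m$ levels depend Hölder continuously on the observations exactly when the Lie brackets satisfy no homogeneous relation up to order $m$. If there is such a relation, every method has worst-case error at least
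$$
c\,(\log(1/\varepsilon))^{-m(N+101)}.
$$
For the nested exponentials of [GMT] this happens by level $16dN$. For those fields and fixed $d$, a Hölder stable method therefore cannot improve on linear growth in $N$. With a slightly weaker bound, a single path works for all such equations of dimension $N$ at once.

In Section 4.2 we give an equation of dimension $d+6$ that determines all levels up to $C(\log(1/\varepsilon))^{-1/12}$. The logarithmic form of the lower bound is thus optimal, although the exponents do not match. The situation resembles Mandache's instability theorem for the Calderón problem [Man]. In Section 4.3 we let $N$ grow, and show that $\Theta(N\log N)$ levels is the optimum when polynomially many bits may be lost. We know of no earlier stability estimates for this reconstruction problem.

## 2 Setting

### 2.1 Signatures and log-signatures

Fix $d\ge2$. Paths are Lipschitz maps $X:[0,1]\to\mathbb R^d$ with $X_0=0$, and $|X|$ is the length in the $\ell^1$-norm. The signature $S(X)=1+\sum_{k\ge1}S_k(X)$ is the terminal value of $dS=S\sum_ie_i\,dX^i$, $S_0=1$. Concatenation of paths multiplies signatures, reversal inverts them, and $S_k(aX)=a^kS_k(X)$.

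For a tensor series $a=\sum_ka_k$, let $\|a_k\|$ be the $\ell^1$-norm in the basis of words, and put
$$
\|a\|_R=\sum_kR^k\|a_k\|.
$$
This norm is submultiplicative, and $\|S(X)\|_R\le e^{R|X|}$.

Let $\mathcal T_n$ be the tensor algebra truncated above degree $n$. Let $\mathfrak g_k$ be the space of homogeneous Lie polynomials of degree $k$, and put $\mathfrak g_{\le n}=\bigoplus_{k=1}^n\mathfrak g_k$. We use the following standard facts [FV], [Reu].

- The set $\exp\mathfrak g_{\le n}\subset\mathcal T_n$ is a group, and it is exactly the set of truncated signatures (Chen, Chow).
- Witt's formula gives $\dim\mathfrak g_k\ge d^k/(2k)$.
- If $E=\sum_wE^we_w\in\mathfrak g_k$, then $E=\frac1k\sum_wE^w[w]$, where $[w]=\operatorname{ad}_{e_{w_1}}\cdots\operatorname{ad}_{e_{w_{k-1}}}e_{w_k}$ (Dynkin–Specht–Wever).

### 2.2 Taylor expansions

We use the maximum norm on $\mathbb C^N$.

**Definition 2.1 (Admissible system).** Real vector fields $V_1,\dots,V_d$ form an *admissible system* of dimension $N$ if they extend holomorphically to $\{y\in\mathbb C^N:|y|<4\}$ and satisfy $|V_i|\le1$ there.

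For $|X|\le1$, write $\Phi_X(r,y)$ for the terminal value of (1.1). It is holomorphic for $|r|,|y|<2$, and $|\Phi_X(r,y)-y|\le2$ there. Extend $e_w\mapsto V_w=V_{w_1}\circ\cdots\circ V_{w_k}$ to an algebra homomorphism $a\mapsto V_a$ into differential operators. It sends Lie polynomials to vector fields. Picard iteration gives
$$
\Phi_X(r,y)=y+\sum_{k\ge1}r^k\,V_{S_k(X)}\mathrm{id}(y).\tag{2.1}
$$

Let $\mathcal I(V,n)\subset\mathcal T_n$ be spanned by the homogeneous tensors $a$ of degrees $1\le k\le n$ such that
$$
V_ag(y)=O(|y|^{n+1-k})\quad\text{for every holomorphic germ }g\text{ at }0.
$$
This is a graded two-sided ideal. A letter on the right is absorbed into $g$, and a letter on the left lowers the order of vanishing by at most one. An element of $\mathfrak g_k$ lies in the ideal exactly when its vector field has zero $(n-k)$-jet at $0$. Hence
$$
\dim\mathfrak g_k/(\mathfrak g_k\cap\mathcal I(V,n))\le Nn^N.\tag{2.2}
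$$

**Lemma 2.2.** *Let $V$ be admissible and $|X|\le1$. Suppose that $S(X)=1+a+b$ in $\mathcal T_n$, with $a\in\mathcal I(V,n)$. Then*
$$
|\Phi_X(r,y)-y|\le2^{-n}+2\|b\|_{2n}\qquad\text{for }|r|,|y|\le1.
$$

*Proof.* Let $w$ have length $k\le n$. Applying Cauchy's estimate $k-1$ times, with a loss of $2/k$ in the radius each time, gives $|V_w\mathrm{id}|\le(k/2)^{k-1}\le n^k$ for $|y|<2$. Thus $H=\sum_kr^kV_{b_k}\mathrm{id}$ is bounded by $\|b\|_{2n}$ for $|r|,|y|<2$.

By (2.1), the function $\Phi_X-y-H$ vanishes to order $n+1$ at $(0,0)$. The Schwarz lemma on complex lines bounds it by $2^{-n-1}(2+\|b\|_{2n})$ on the unit polydisc. ∎

### 2.3 Randomized signatures at finite precision

**Definition 2.3 (Modulus of reconstruction).** For an admissible system, $\omega_m(\varepsilon)$ is the supremum of $\max_{k\le m}\|S_k(X)-S_k(X')\|$ over all paths with $|X|,|X'|\le1$ and
$$
|\Phi_X-\Phi_{X'}|\le\varepsilon\quad\text{on }[-1,1]^{N+1}.
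$$

Any reconstruction from observations with error $\varepsilon$, linear or not, has worst-case error at least $\omega_m(\varepsilon)/2$. Choosing any path of length at most one that is consistent with the observations gives error at most $\omega_m(2\varepsilon)$.

**Remark 2.4.** Every real analytic system becomes admissible when $V_i(y)$ is replaced by $cV_i(y_0+\varrho y)$ with $c,\varrho$ small. This amounts to observing short paths from initial values near $y_0$. In particular, the setting covers randomized signatures with analytic activation. ∘

**Remark 2.5.** The proof of [GMT, Theorem 4.1] obtains the scalings from the initial values through $\Phi_X(r,y)=r\Phi_X(1,y/r)$. This fails in general: for linear fields the right side does not depend on $r$. We therefore include $r$ among the observed parameters, which only strengthens the lower bounds. The examples in Sections 4.2 and 4.3 use just $r=1$. ∘

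We need two classical estimates [Ran].

**(B)** Every coefficient of a polynomial $P$ of degree at most $p$ is bounded by $3^p\sup_{[-1,1]}|P|$. This follows from Bernstein's lemma on the unit circle and Cauchy's estimate.

**(P)** Let $0<\varrho,\varepsilon\le1\le R,M$. Suppose $h$ is entire, $|h|\le M$ for $|z|\le2R$, and $|h|\le\varepsilon$ on $[-\varrho,\varrho]$. Then $|h|\le M\varepsilon^{c/\log(2R/\varrho)}$ for $|z|\le R$, with $c>0$ absolute. Indeed, the two-constants theorem gives a bound $M\varepsilon^{c'}$ on $|z|\le\varrho$, and the three circles theorem does the rest.

## 3 Almost invisible paths

### 3.1 Realizing Lie elements by short paths

A *lasso* runs along a path $Z$, then along a segment $ce_i$, and then along the reversal of $Z$. Its length is $2|Z|+|c|$. Its signature is $\exp(cL)$, where
$$
L=S(Z)\,e_i\,S(Z)^{-1}\in\mathfrak g_{\le n}.
$$
We call $L$ a *generator with tail* $Z$.

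**Lemma 3.1.** *Let $E\in\mathfrak g_{\le n}$, $R>0$ and $p\in\mathbb N$. There is a finite combination $B=\sum_\alpha c_\alpha L_\alpha$ of generators with tails of length at most $p/R$ such that $B$ and $E$ agree in all degrees up to $p$, and*
$$
\sum_\alpha|c_\alpha|\le6^p\|E\|_R/R.
$$

*Proof.* For a word $w$ of length $k\le\min(p,n)$ and $t\in[-1,1]$, put
$$
\Psi(t)=\big(e^{(t/R)\operatorname{ad}e_{w_1}}-1\big)\cdots\big(e^{(t/R)\operatorname{ad}e_{w_{k-1}}}-1\big)e_{w_k}.
$$
This is a signed sum of $2^{k-1}$ generators with tails of length at most $p/R$. Its component of degree $l+1$ is $t^l$ times a fixed tensor, and for $l=k-1$ that tensor is $R^{1-k}[w]$.

By (B) and finite-dimensional duality, there is a finitely supported signed measure $\sigma$ on $[-1,1]$ of total variation at most $3^p$ with $\int t^l\,d\sigma=\delta_{l,k-1}$ for $0\le l\le p$. Then $R^{k-1}\int\Psi\,d\sigma$ agrees with $[w]$ up to degree $p$. It is a combination of generators whose coefficients have absolute sum at most $6^pR^{k-1}$. Sum over $w$ using the Dynkin–Specht–Wever formula. ∎

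The lemma may use exponentially many lassos, and each costs the full length of its tail. Working modulo an ideal lets us discard most of them. For the rest of this subsection, $\mathcal I\subset\mathcal T_n$ is a two-sided ideal, $\equiv$ denotes congruence modulo $\mathcal I$, and $D\ge1$ is an integer with
$$
\dim\mathfrak g_{\le n}/(\mathfrak g_{\le n}\cap\mathcal I)\le D.
$$

**Lemma 3.2.** *Let $E\in\mathfrak g_{\le n}$ satisfy $\|E\|_R\le2^{-24p}$, and put $R'=2^{-18}R$. There are a path $W$ and an element $E'\in\mathfrak g_{\le n}$ such that*
$$
\exp E\equiv S(W)\exp E',\qquad|W|\le3Dp/R,\qquad\|E'\|_{R'}\le2^{-36p}.
$$

*Proof.* Take $B$ from Lemma 3.1. Each generator satisfies $\|L_\alpha\|_R\le Re^{2p}$, and $6e^2<2^6$. Hence $\|B\|_R\le2^{-18p}$. The difference $T=E-B$ has only components of degree greater than $p$, so
$$
\|T\|_{R'}\le2^{-18(p+1)}\|T\|_R\le2^{-36p-17}.
$$

We now apply Carathéodory's reduction. If more than $D$ coefficients $c_\alpha$ are nonzero, the corresponding generators are linearly dependent modulo $\mathcal I$. Move the coefficients along this dependence, in a direction that does not increase $\sum|c_\alpha|$, until one of them vanishes. Repeating this gives
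$$
B'=\sum c'_\alpha L_\alpha\equiv B
$$
with at most $D$ terms and $\sum|c'_\alpha|\le\sum|c_\alpha|\le1/R$. Let $W$ be the concatenation of the corresponding lassos. Then $|W|\le(2Dp+1)/R$.

Lie elements have no constant term, so
$$
\sum|c'_\alpha|\,\|L_\alpha\|_{R'}\le\gamma:=2^{-18(p+1)}.
$$
Put $G=S(W)^{-1}\exp(B'+T)$. This is a product of exponentials whose exponents add up to $T$, and the sum of their norms at radius $R'$ is at most $3\gamma$. Expanding the product gives
$$
\|G-1\|_{R'}\le\|T\|_{R'}+9\gamma^2\le2^{-36p-16}.
$$
Thus the Lie element $E'=\log G$ satisfies the required bound. Finally, $B'+T\equiv E$ gives $S(W)\exp E'\equiv\exp E$. ∎

**Theorem 3.3 (Approximate Chow theorem with polynomial constants).** *Let $n\ge2$, and let $F\in\mathfrak g_{\le n}$ satisfy $\|F\|_{Dn^{100}}\le1$. There is a path with $|X|\le1$ such that, in $\mathcal T_n$,*
$$
S(X)=\exp F+a+b,\qquad a\in\mathcal I,\qquad\|b\|_{2n}\le2^{-n}.
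$$

*Proof.* Start with $E_0=F$, $p_0=2$ and $R_0=2^{-48}Dn^{100}$, so that $\|E_0\|_{R_0}\le2^{-24p_0}$. Apply Lemma 3.2 repeatedly, with
$$
p_{j+1}=\lfloor3p_j/2\rfloor,\qquad R_{j+1}=2^{-18}R_j.
$$
We obtain paths $W_j$ and Lie elements $E_j$ with $\|E_j\|_{R_j}\le2^{-24p_j}$. Stop at the first $J$ with $p_J\ge n$. Since $p_{j+1}\ge4p_j/3$, we have $J\le n$ and $J\le2.41\log_2n$. Therefore
$$
R_J\ge2^{-48}Dn^{56}\ge Dn^8\ge2n.
$$

The concatenation $X$ of $W_0,\dots,W_{J-1}$ has length at most $3DnJ/R_J\le1$, and $S(X)\equiv\exp(F)\exp(-E_J)$. Take $b=\exp(F)(\exp(-E_J)-1)$. Then $\|b\|_{2n}\le2e\cdot2^{-24n}\le2^{-n}$. ∎

### 3.2 Cancellation by rescaled copies

When the codimension of the ideal is large, we use a different construction. It composes rescaled copies of one path, as in Suzuki's splitting methods [Suz], but doubles the order at each step.

**Lemma 3.4.** *Let $\tau=2^{-11}$. For each $k\ge1$ there are $a_i,b_i\in[0,1]$, $1\le i\le2k$, with*
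$$
\sum_i(a_i^j-b_i^j)=\begin{cases}0,&1\le j<k,\\-\tau^j,&k\le j\le2k.\end{cases}
$$

*Proof.* Put $b_i=(i-\frac12)/(2k)$ and $P(z)=\prod_i(z-b_i)$. Let $\tilde P$ be the polynomial part of the Laurent series
$$
P(z)\exp\Big(\sum_{j=k}^{2k}\frac{\tau^j}{jz^j}\Big).
$$
Taking the logarithm of $z^{-2k}\tilde P(z)$ modulo $z^{-2k-1}$ shows that the roots $a_i$ of $\tilde P$ have the required power sums.

The coefficients of $\tilde P-P$ have absolute sum at most $4^{k+1}\tau^k<(4e)^{-2k}$. At the points $l/(2k)$, $0\le l\le2k$, the polynomial $P$ alternates in sign, and
$$
|P(l/2k)|\ge(4k)^{-2k}\,l!\,(2k-l)!\ge(4e)^{-2k}.
$$
So $\tilde P$ also alternates in sign there, and all its roots lie in $[0,1]$. ∎

**Proposition 3.5.** *Let $0\ne f\in\mathfrak g_m$. For every $n\ge\max(m,2)$ there is a path with $|X|\le1$ such that $S(X)-1$ lies in the ideal $(f)$ of $\mathcal T_n$, and*
$$
\|S_m(X)\|\ge\exp(-C_f\log^2n).
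$$

*Proof.* By Chow's theorem, start with a path whose signature is $1+f$ up to degree $m$.

Suppose that $S(X)=1+cf$ up to degree $m$, and that $S_j(X)\in(f)$ for $1\le j<k$, where $k>m$. Concatenate $\tau X$, all the paths $a_iX$, and the reversals of all the paths $b_iX$. Modulo $(f)$, the components of positive degree below $2k$ add under concatenation, so by Lemma 3.4 they cancel. The coefficient $c$ becomes $\tau^mc$, and the length grows by a factor of at most $4k+1$.

After $O(\log n)$ steps we have $k>n$, the coefficient is $n^{-O(1)}$, and the length is $\exp(O(\log^2n))$. Rescale the path to length one. ∎

### 3.3 Lie relations on $\mathbb R^N$

A *relation of order $m$* for $V$ is a nonzero $f\in\mathfrak g_m$ with $V_f=0$. Relations are unaffected by the normalization in Remark 2.4.

Put $s=(N+1)^2$, and let $k$ be least with $\dim\mathfrak g_k>s$. Define
$$
m_*(N,d)=(s+1)k=O(N^2\log(N+1)).
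$$
The next lemma rests on the classical standard identity [Raz], [Dzh], whose short proof we recall.

**Lemma 3.6.** *There is a relation of order $m_*(N,d)$ common to all smooth systems of dimension $N$.*

*Proof.* We claim that all smooth vector fields satisfy
$$
\sum_{\pi\in\mathfrak S_s}\operatorname{sgn}(\pi)\operatorname{ad}_{U_{\pi(1)}}\cdots\operatorname{ad}_{U_{\pi(s)}}U_0=0.
$$
It suffices to evaluate at the origin on monomial fields, with $U_1,\dots,U_s$ distinct. Give $y^\alpha\partial_j$ the weight $|\alpha|-1$. A nonzero value requires total weight $-1$. There are only $N$ monomial fields of weight $-1$ and $N^2$ of weight $0$. So $U_1,\dots,U_s$ have total weight at least $1$, while $U_0$ has weight at least $-1$. This proves the claim.

Now substitute linearly independent elements of $\mathfrak g_k$ for $U_0,\dots,U_s$. Their ordered products are linearly independent, and $U_1\cdots U_sU_0$ has coefficient one. The resulting Lie polynomial is therefore nonzero. ∎

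### 3.4 Example: Nested exponentials

**Lemma 3.7.** *For all matrices $A_i$ and diagonal matrices $D_i$, the vector fields $V_i(y)=\exp(A_i\exp(D_iy))$, with entrywise exponentials, have a relation of order $16dN$.*

*Proof.* Consider the $2dN$ components of the maps $V_i(y)$ and $\exp(D_iy)$. A partial derivative raises the degree of a polynomial in these functions by at most one. The components of a bracket of order $m$ are therefore polynomials of degree at most $2m$ in them. For $m=16dN$, such brackets span a space of dimension at most
$$
N\binom{34dN}{2dN}\le N(17e)^{2dN}<N2^{12dN}<\frac{2^{16dN}}{32dN}\le\dim\mathfrak g_m.\qquad∎
$$

## 4 Signature reconstruction

### 4.1 Stable and unstable levels

An approximate relation is already enough to hide part of the signature.

**Proposition 4.1.** *Let $V$ be admissible and $n\ge\max(m,2)$. Suppose that $\mathfrak g_m\cap\mathcal I(V,n)\ne0$. Then, with $D=2d^m+Nn^{N+1}$,*
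$$
\omega_m(3\cdot2^{-n})\ge(Dn^{100})^{-m}-2^{-n}.
$$

*Proof.* Choose $f$ in the intersection with $\|f\|=1$. Let $\mathcal I$ be the part of $\mathcal I(V,n)$ in degrees greater than $m$. By (2.2), Theorem 3.3 applies to this ideal, this $D$, and $F=(Dn^{100})^{-m}f$. It gives a path with $S(X)=\exp F+a+b$.

Since $\exp F-1+a\in\mathcal I(V,n)$, Lemma 2.2 gives $|\Phi_X-y|\le3\cdot2^{-n}$. Since $a$ has no component of degree $m$, we have $S_m(X)=F+b_m$. Compare $X$ with the constant path. ∎

**Theorem 4.2 (Stability dichotomy).** *Let $V$ be an admissible system of dimension $N$, and let $m\ge1$.*

1. *If $V$ has no relation of order at most $m$, then $\omega_m(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$, for every $\alpha<1$.*
2. *If $V$ has a relation of order $k\le m$, then for all small $\varepsilon$*
$$
\omega_m(\varepsilon)\ge c\,(\log(1/\varepsilon))^{-k(N+101)},\qquad c=c(N,d,k)>0.
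$$

*The second case holds for every admissible system when $m\ge m_*(N,d)$. It holds for nested exponentials, normalized as in Remark 2.4, when $m\ge16dN$.*

*Proof.* (1) Let $X,X'$ be as in Definition 2.3. By Cauchy's estimates, each derivative of $\Phi_X$ and $\Phi_{X'}$ is bounded on the real cube, uniformly in the paths. Interpolating between $C^0$ and $C^l$ for large $l$ shows that each fixed derivative of $\Phi_X-\Phi_{X'}$ is $O(\varepsilon^\alpha)$ there.

Write $\log S(X)=\sum_kF_k$, and let $u_k$ be the coefficient of $r^k$ in (2.1). Then
$$
u_k=V_{F_k}\mathrm{id}+\sum_{l\ge2}\frac1{l!}\sum_{k_1+\dots+k_l=k}V_{F_{k_1}}\cdots V_{F_{k_l}}\mathrm{id}.
$$
By induction, the vector field $V_{F_k}$ is a fixed polynomial in $u_1,\dots,u_k$ and their derivatives. Hence $V_{F_k-F'_k}=O(\varepsilon^\alpha)$ on the cube.

For $k\le m$, the map $f\mapsto V_f|_{[-1,1]^N}$ is injective on the finite-dimensional space $\mathfrak g_k$. So $F_k-F'_k=O(\varepsilon^\alpha)$, and exponentiating gives the claim.

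(2) A relation of order $k$ lies in $\mathcal I(V,n)$ for every $n\ge k$. Apply Proposition 4.1 at level $k$ with $n=\lceil\log_2(3/\varepsilon)\rceil$.

The last two assertions follow from Lemmas 3.6 and 3.7. ∎

Linear independence of the operators $V_w$ of each order up to $m$, as used in [GMT], implies the hypothesis of (1). Passing to the log-signature thus yields the exact condition for Hölder stability.

The path in (2) depends on $V$. One might hope to avoid it by drawing many independent systems, or by using unbounded initial values. The next theorem limits both remedies.

**Theorem 4.3 (One path for all systems).** *Let $m=m_*(N,d)$. For every $n\ge m$ there is a path with $|X|\le1$ and*
$$
\|S_m(X)\|\ge\exp(-C_{N,d}\log^2n)
$$
*such that $|\Phi_X(r,y)-y|\le2^{-n}$ on $[-1,1]^{N+1}$ for every admissible system of dimension $N$. If the fields are holomorphic and bounded by one on the strip $|\operatorname{Im}y|<4$, the estimate holds for all $y\in\mathbb R^N$ and $|r|\le1$.*

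*Proof.* Apply Proposition 3.5 to the relation $f$ of Lemma 3.6. For every admissible $V$ we have $(f)\subset\mathcal I(V,n)$, so Lemma 2.2 applies with $b=0$. In the case of the strip, every real translate of the system is admissible. ∎

### 4.2 Logarithmic stability at all levels

We now show that information beyond the first relation can be recovered at a logarithmic rate. Recording the order in which a path visits small boxes is an idea of Le Jan and Qian [LQ]. Here we store this record in a free group of rotations.

The rotations by $\arccos(3/5)$ about two coordinate axes generate a free group of rank two [Swi], and this group contains a free group of rank $d$. We can therefore choose $\Omega_1,\dots,\Omega_d\in\mathfrak{so}(3)$ such that the matrices $e^{\Omega_i}$ are free generators with rational entries. Let $\kappa$ be a common denominator of these entries.

On states $(x,u,\lambda,\nu,\mu)\in\mathbb R^d\times\mathbb R^3\times\mathbb R^3$, consider
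$$
dx=dX,\qquad du=\sum_i\phi(x_i)\,\Omega_iu\,dX^i,\qquad d\lambda=d\nu=d\mu=0,\tag{4.1}
$$
where $\phi(t)=\mu\exp(-\nu\sin^2(\pi\lambda t))$. These vector fields are entire, so they become admissible after division by a constant $M=M(d)\ge1$.

**Theorem 4.4 (Reconstruction of the whole signature).** *For this admissible system of dimension $d+6$, all $m$ and all small $\varepsilon$,*
$$
\omega_m(\varepsilon)\le C_d\,(\log(1/\varepsilon))^{-1/12}.
$$

*Proof.* Constants depend only on $d$. Dividing the fields by $M$ is the same as dividing the paths by $M$. It therefore suffices to work with (4.1) and to bound $\|S(X)-S(X')\|_M$, for paths of length at most one whose observations differ by at most $\varepsilon$.

Write $u_1=U_Xu_0$. The entries of $H=U_X-U_{X'}$ are at most $\varepsilon$ in absolute value when the initial $x,\lambda,\nu,\mu$ lie in the unit cube.

Put $\Lambda=(\log(1/\varepsilon))^{1/12}$ and $\rho=1/\Lambda$. Call the intervals of radius $\rho^3$ around the points of $\rho\mathbb Z$ *walls*. Choose
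$$
\lambda_*=\Lambda,\qquad\nu_*=\Lambda^6,
$$
and choose $\mu_*$ so that $\phi$ has integral one over each wall. Considering $|t|\le\Lambda^{-4}$ shows that $1\le\mu_*\le C\Lambda^4$. Outside the walls, $\phi\le\mu_*e^{-4\Lambda^2}$.

*Step 1: continuation in the parameters.* Fix $x\in[0,\rho]^d$. We apply (P) three times to the entries of $H$.

- Take real $|\nu|\le e^{-8\pi\Lambda}$ and real $|\mu|\le1$. For complex $|\lambda|\le2\Lambda$ we have $|\phi|\le e$ along both paths, so $|H|\le C$. Thus $|H|\le C\varepsilon^{c/\log\Lambda}$ at $\lambda=\lambda_*$.
- Take $\lambda=\lambda_*$ and real $|\mu|\le e^{-2\Lambda^6}$. For complex $|\nu|\le2\Lambda^6$ we have $|\phi|\le1$. Thus $|H|\le C\varepsilon^{c/(\Lambda\log\Lambda)}$ at $\nu=\nu_*$.
- Take $\lambda=\lambda_*$ and $\nu=\nu_*$. For complex $|\mu|\le2\mu_*$ we have $|H|\le e^{C\Lambda^4}$.

The third application gives, for large $\Lambda$,
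$$
|H(x,\lambda_*,\nu_*,\mu_*)|\le e^{C\Lambda^4}\varepsilon^{c/(\Lambda^7\log\Lambda)}\le e^{-\Lambda^2}.\tag{4.2}
$$
From now on we use these parameter values.

*Step 2: approximation by lattice paths.* Let $\phi_0$ equal $\phi$ on the walls and zero elsewhere. Put
$$
\psi(t)=\rho\int_{\rho/2}^t\phi_0,\qquad\tilde X^i_t=\psi(x_i+X^i_t)-\psi(x_i).
$$
Outside the walls, $\psi$ takes values in $\rho\mathbb Z$. Also $|\psi(t)-t|\le2\rho$, so $\|\tilde X-X\|_\infty\le C\rho$.

Choose $x$ uniformly in $[0,\rho]^d$. Since $\psi'$ has mean one, $\mathbb E|\tilde X|=|X|\le1$. Hence $|\tilde X|>4$ with probability at most $1/4$.

Divide $X$ into $\lceil\rho^{-3}\rceil$ arcs of length at most $\rho^3$. If two coordinates of $x+X_t$ lie in walls at the same time, both are within $2\rho^3$ of $\rho\mathbb Z$ at the start of that arc. The probability that this ever happens is $O(\rho^{-3}\rho^4)=O(\rho)$. The probability that an endpoint of $x+X$ has a coordinate in a wall is $O(\rho^2)$.

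Fix an $x$ that avoids all these events for both $X$ and $X'$. Then $\tilde X$ and $\tilde X'$ have length at most four and run from vertex to vertex along the edges of the grid $\rho\mathbb Z^d$. Lifting to the covering tree of the grid shows that they are tree-like equivalent to reduced edge paths $\gamma,\gamma'$, each with at most $4\Lambda$ edges. Tree-like equivalence preserves signatures, and hence terminal values of linear CDEs [HL].

*Step 3: comparison.* Replacing $\phi$ by $\phi_0$ turns the equation for $u$ into $du=\rho^{-1}\sum_i\Omega_iu\,d\tilde X^i$. Its terminal matrix is the reduced word in the $e^{\pm\Omega_i}$ determined by $\gamma$. All the flows are orthogonal, so the replacement changes $U_X$ by at most $C\mu_*e^{-4\Lambda^2}$.

By (4.2), the matrices belonging to $\gamma$ and $\gamma'$ differ by $O(e^{-\Lambda^2})$. Their entries are integer multiples of $\kappa^{-\lceil4\Lambda\rceil}$, so they are equal for large $\Lambda$. Freeness gives $\gamma=\gamma'$, and hence $S(\tilde X)=S(\tilde X')$.

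Finally, integrate by parts in the identity
$$
S(X)-S(\tilde X)=\int_0^1S(X|_{[0,t]})\,d(X-\tilde X)_t\,S(\tilde X|_{[t,1]}).
$$
Both lengths are at most four, so $\|S(X)-S(\tilde X)\|_M\le C\|X-\tilde X\|_\infty\le C\rho$. The same holds for $X'$. ∎

### 4.3 Growing hidden dimension

The constant in Theorem 4.2(1) may be very large. To take this into account, let $L_\beta(N)$ be the largest $m$ for which some admissible system of dimension $N$ satisfies
$$
\omega_m(\varepsilon)\le2^{N^\beta}\sqrt\varepsilon\qquad\text{for all }0<\varepsilon\le1.\tag{4.3}
$$

**Theorem 4.5 (Reconstruction with polynomial loss of bits).** *Fix $d\ge2$ and $\beta\ge3$. For all large $N$,*
$$
\tfrac1{20}N\log_dN\le L_\beta(N)\le(\beta+2)N\log_dN.
$$

*Proof.* *Upper bound.* Put $m=\lceil(\beta+2)N\log_dN\rceil$ and $n=\lfloor N^{\beta+1}\rfloor$. For large $N$ we have $n\ge m$ and $\dim\mathfrak g_m>Nn^N$. By (2.2), Proposition 4.1 applies to every admissible system and gives
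$$
\omega_m(3\cdot2^{-n})\ge2^{-O(N^2\log^2N)}.
$$
But (4.3) would bound the left side by $2^{N^\beta+1-n/2}$, which is smaller. So (4.3) fails at level $m$, and hence at all higher levels.

*Lower bound.* We use Lazard elimination [Reu] in the form of Sussmann's product expansion [Sus]. Put
$$
k=\lfloor\tfrac14\log_dN\rfloor,\qquad Q=\lfloor N/4\rfloor,\qquad m=kQ,\qquad q=d^{2k}\le\sqrt N.
$$
In $\mathcal T_m$ we construct a factorization of the running signature,
$$
S_t=G_t\,e^{\xi_K(t)h_K}\cdots e^{\xi_1(t)h_1},\qquad dG=G\sum_{h\in\mathcal Y}h\,P_h(\xi)\,dX^{i(h)}.\tag{4.4}
$$
Here the $h_j$ and the elements of $\mathcal Y$ are Lie monomials. Each $P_h$ is a monomial of degree less than $\deg h$, with coefficient in $(0,1]$.

Start with $K=0$, $\mathcal Y=\{e_1,\dots,e_d\}$ and $P_h=1$. While $\mathcal Y$ contains an element $h$ of degree at most $k$, set $h_{K+1}=h$ and $\xi_{K+1}=\int P_h\,dX^{i(h)}$, and replace $G$ by $Ge^{-\xi_{K+1}h}$. Differentiation shows that (4.4) persists. The new set $\mathcal Y$ consists of the elements $\operatorname{ad}_h^ah'$ of degree at most $m$, with $h'\ne h$ and $a\ge0$. Such an element has coefficient $\xi_{K+1}^aP_{h'}/a!$ and index $i(h')$.

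Lazard's theorem states that the free Lie algebra on a set containing $h$ is the direct sum of $\mathbb Rh$ and the Lie algebra freely generated by the $\operatorname{ad}_h^ah'$. So the $h_j$ and the elements of $\mathcal Y$ are linearly independent. The process therefore stops with $K\le2d^k$. At that point $\mathcal Y$ has at most $d^l$ elements of each degree $l$, and none of degree at most $k$.

Put $\ell(h)=\lfloor\deg h/k\rfloor\ge1$. At most $d^{(\ell+1)k}\le q^\ell$ elements have $\ell(h)=\ell$. Give them distinct codewords $c(h)\in\{0,\dots,2q-1\}^\ell$ in which the last digit, and only the last, is at least $q$. A concatenation of codewords can then be decoded uniquely.

The system has the coordinates $\xi_1,\dots,\xi_K$, constant coordinates $\theta_1,\dots,\theta_Q$, and coordinates $z_1,\dots,z_Q$. With $z_0=1$, let
$$
dz_a=\sum_{h\in\mathcal Y:\ \ell(h)\le a}z_{a-\ell(h)}\Big(\prod_{j=1}^{\ell(h)}\theta_{a-\ell(h)+j}^{\,c_j(h)}\Big)P_h(\xi)\,dX^{i(h)}.
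$$
Its dimension is $K+2Q\le N$, and we add constant coordinates to reach $N$.

Start from $\xi=0$ and $z_1=\dots=z_Q=0$. Each terminal value $z_a$ is a polynomial in $\theta$, of degree less than $2q$ in each variable. By unique decoding, its coefficients are the individual iterated integrals of the forms $P_h(\xi)\,dX^{i(h)}$, over the sequences with $\sum\ell(h)=a$. These include all the integrals in the Picard expansion of $G_1$ in $\mathcal T_m$, and there are $2^{O(m)}$ of them.

Applying (B) in each variable shows that observations with error $\varepsilon$ determine each integral up to $3^{2qQ}\varepsilon$. The $\xi_j(1)$ are observed directly. For $|X|\le1$ we have $|\xi_j|\le1$ by induction, and every Lie monomial has $\|h\|_{1/2}\le1$. Thus (4.4) determines the first $m$ levels up to $2^{O(N^{3/2})}\varepsilon$.

It remains to normalize. Each component of the vector fields is a sum of at most $2d^m$ monomials of degree at most $m+2qQ$, with coefficients at most one. The fields are therefore bounded by some $M=2^{O(N^{3/2})}$ on the polydisc of radius four. Dividing them by $M$ replaces $X$ by $X/M$, which costs a factor of at most $M^m$. The resulting admissible system satisfies
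$$
\omega_m(\varepsilon)\le2^{O(N^{5/2}\log N)}\varepsilon.
$$
For large $N$ this implies (4.3), and $m\ge\frac1{20}N\log_dN$. ∎

## 5 Further perspectives

- **The exponent.** For $N\ge d+6$ and $m\ge m_*(N,d)$, Theorems 4.2 and 4.4 place the best attainable modulus between two negative powers of $\log(1/\varepsilon)$. We have not determined the optimal power. We also do not know whether $\log^2n$ can be replaced by $\log n$ in Theorem 4.3.

- **The first relation.** We have not determined the order at which a relation becomes unavoidable in dimension $N$. Theorem 4.5 shows that, whatever this order is, going beyond $O(N\log N)$ levels costs superpolynomially many bits for admissible systems.

- **Random networks.** The lower bounds on $\omega_m$ hold for every draw of an analytic randomized signature, after normalization. The systems in Sections 4.2 and 4.3 are constructed by hand. It would be interesting to know which random architectures achieve comparable rates.
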